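# Good Similarities for Time Series That No Kernel Can Replace

Claude

*Autonomous unpublished manuscript*

**Abstract.** Similarities based on dynamic time warping (DTW) are not positive semi-definite, so they are often used through landmarks rather than as kernels. We ask whether some kernel could have served equally well. For the bilinear DTW similarity of Nicolae, Gaussier, Habrard and Sebban, the answer is no. We construct problems on series of length $T$, in dimension 11 and with $r\ge 100\log_2T$ bits per value, that their algorithm learns at constant margin from a number of examples independent of $T$ and $r$. On the same problems, the unlearned DTW similarity has margin $2^{-\Theta(r)}$, and any kernel fixed in advance has margin $2^{-\Omega(Tr)}$. A lookup table matches the last bound up to the constant in the exponent. It follows that replacing DTW by the best kernel turns a polynomially small margin $\gamma$ into $\gamma^{\Theta(T)}$.

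## 1 Introduction

A linear classifier for time series can be built in two ways. One may design a kernel that tolerates changes of speed. Alternatively, one may describe each series by its DTW similarities to a few landmarks. Nicolae et al. [15] take the second route. Their algorithm, SLTS, aligns series by DTW and learns a matrix $\mathbf M$ that scores the aligned frames, so that the similarity becomes good in the sense of Balcan, Blum and Srebro [2].

Their analysis bounds the estimation error, but does not say what a good DTW similarity can express. Without warping, it expresses nothing new. If series of equal length are compared frame by frame, every landmark vote is a linear function of the input, and the linear kernel attains the same margin when $\|\mathbf M\|_{\rm op}\le1$. This suggests a question: *is there a kernel that has a reasonable margin on every problem for which the warped similarity is good?*

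We show that there is none, and we determine the loss up to a constant in the exponent. On one family of problems, with length at most $T$ and $r\ge100\log_2T$ bits per value, the margins are as follows.

| Representation | Margin |
|---|---|
| DTW similarity with a learned matrix | at least $1/40$ |
| DTW similarity with the identity matrix | $2^{-\Theta(r)}$ |
| Best kernel fixed in advance | $2^{-\Theta(Tr)}$ |

The last margin is already attained by the kernel that tests two series for equality. For $r=\Theta(\log T)$, the three margins are constant, inverse polynomial and $T^{-\Theta(T)}$. The gap between the first two is a worst-case counterpart of the experimental finding in [15] that learning $\mathbf M$ helps.

Section 2 reviews earlier work and fixes the setting. Section 3 builds the problems, and Section 4 proves the separation and its optimality. The lemmas are proved in the appendix.

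## 2 Related Work

Vectors and matrices are written in bold, and $[c]_+=\max(c,0)$. The hinge loss of a predictor $f$ is $\mathbb E[1-lf(\mathbf A)]_+$, where $l=\pm1$ is the label of $\mathbf A$.

**Dynamic time warping.** A series $\mathbf A$ is a sequence of $t_{\mathbf A}$ unit vectors of $\mathbb R^d$, called frames. A warping path goes from $(1,1)$ to $(t_{\mathbf A},t_{\mathbf B})$ by steps $(1,0)$, $(0,1)$ and $(1,1)$. Let $\pi$ be a path maximizing $\sum_{(i,j)\in\pi}\langle\mathbf a_i,\mathbf b_j\rangle$, with ties broken by any fixed rule. The similarity of [15] is
$$K_{\mathbf M}(\mathbf A,\mathbf B)=\frac1{|\pi|}\sum_{(i,j)\in\pi}\mathbf a_i^\top\mathbf M\mathbf b_j .$$
The convexity and stability arguments of [15] need the path to be independent of $\mathbf M$. We therefore use the scalar-product alignment specified there for the baselines. Our separation between $K_{\mathbf I}$ and kernels does not depend on this convention.

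Later work bounds the VC dimension [6] and Rademacher complexity [11] of classes defined by DTW, and relates warped linear models to polyhedral classifiers [9]. These results do not compare DTW with arbitrary kernels.

**Kernels for time series.** DTW is known to be indefinite [13]. Proposed replacements include global alignment kernels [7], recursive edit distance kernels [13], signature kernels [10] and random warping series [19]. Indefiniteness alone does not prevent a replacement from classifying just as well. We treat all of them at once. A *feature map* is any map $\psi$ from series to the unit ball of a Hilbert space, or equivalently any positive semi-definite kernel with diagonal at most 1.

**Lower bounds on margins.** Most concept classes have no large-margin embedding [4], and the best margin equals communication discrepancy up to a constant factor [12]. Some halfspaces with exponentially large weights have exponentially small discrepancy [17]. Polynomially bounded weights cannot give this, since the linear kernel then has inverse polynomial margin.

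Alignment problems can simulate Boolean formulas [1, 18], which is another way to import hard functions. These simulations increase the size at least polynomially, so they do not give an exponent linear in $T$. Communication lower bounds for DTW [5] do not imply margin bounds either: set disjointness needs linear communication but has inverse polynomial margin.

Our proof borrows the alternating-parabola argument of Minsky and Papert [14]. Hiding a signal whose low-order moments vanish is also the idea behind the lower bounds of [8]. The new step is to make a warping path choose among $\Omega(T)$ bilinear forms, every combination of which has a large minor of order $\Omega(T)$.

**Good similarity functions.** We use the following notion.

**Definition 1** ([2]). A similarity $K$ with values in $[-1,1]$ is *$(\epsilon,\gamma,\tau)$-good* for a distribution $\mathcal P$ of labeled series if there is a possibly random indicator $R$ with $\Pr(R(\mathbf B))\ge\tau$ such that $g(\mathbf A)=\mathbb E_{(\mathbf B,l')\sim\mathcal P}[l'K(\mathbf A,\mathbf B)\mid R(\mathbf B)]$ satisfies $\mathbb E[1-lg(\mathbf A)/\gamma]_+\le\epsilon$.

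The closest earlier result is the separation of similarities from kernels in [2]. It uses a similarity built from the target class, with $\tau$ equal to the reciprocal of the size of that class. Here the similarity is given beforehand and $\tau$ is constant.

Given $m$ examples $(\mathbf A_i,l_i)$ and $n$ landmarks $(\mathbf B_j,l'_j)$, SLTS solves
$$\min_{\mathbf M}\ \frac1m\sum_{i=1}^m[1-l_if_{\mathbf M}(\mathbf A_i)]_++\lambda\|\mathbf M\|_{\mathcal F}^2,\qquad f_{\mathbf M}(\mathbf A)=\frac1{n\gamma}\sum_{j=1}^n l'_jK_{\mathbf M}(\mathbf A,\mathbf B_j).\tag{1}$$

## 3 A Family of Time Series Classification Problems

Each problem has a hidden template. An example is a longer signal, and its label is the parity of the lag at which the template fits it best.

We work in dimension $d=11$, with an arbitrary orthonormal basis $\mathbf e_0,\dots,\mathbf e_{10}$. A series is *acute* if all its frames satisfy $\langle\mathbf a,\mathbf e_0\rangle\ge3/4$. Two such frames have scalar product at least $1/8$, so inserting a corner cell improves any diagonal step. Optimal paths between acute series are therefore *staircases*: they have no diagonal step, and contain $t_{\mathbf A}+t_{\mathbf B}-1$ cells. In particular, on acute series of given lengths, $K_{\mathbf I}$ is 1-Lipschitz in each argument for the maximum distance between corresponding frames.

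A frame has *$r$ bits* if it is the normalization of an integer vector with entries in $[-2^r,2^r]$. To round a unit vector $\mathbf a$, we normalize the integer vector nearest to $2^r\mathbf a$. This moves $\mathbf a$ by at most $4\cdot2^{-r}$. Rounding both frames thus changes $\mathbf a^\top\mathbf M\mathbf b$ by at most $8\cdot2^{-r}$ when $\|\mathbf M\|_{\rm op}\le1$.

### 3.1 Masked Cross-Correlations

Let $N'=N+L-1$, and fix integers $u_1,\dots,u_N$ and $v_1,\dots,v_{N'}$. For $\mathbf x\in\mathbb R^{N'}$, $\mathbf y\in\mathbb R^N$ and a lag $k\in\{0,\dots,L-1\}$, put
$$S_k(\mathbf x,\mathbf y)=\sum_{i=1}^N\mathbf 1[u_i\ge v_{i+k}]\,y_i\,x_{i+k}.$$
For $\boldsymbol\xi\in\mathbb R^L$, we have $\langle\boldsymbol\xi,\mathbf S(\mathbf x,\mathbf y)\rangle=\mathbf y^\top\mathbf W_{\boldsymbol\xi}\mathbf x$. Here $(\mathbf W_{\boldsymbol\xi})_{ij}=\xi_{j-i}\mathbf 1[u_i\ge v_j]$ if $0\le j-i<L$, and the other entries are zero.

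Without the mask $\mathbf 1[u_i\ge v_j]$, this would be a convolution matrix, which is close to having low rank when $\boldsymbol\xi$ is a smooth bump. A suitable mask removes all such directions.

**Lemma 2 (Large minors).** *There is an integer $C_0\ge5$ with the following property. For every $L\ge1$ and $N=C_0L$, one can choose the integers $u_i,v_j\in[0,48L)$ so that, for every $\boldsymbol\xi\ne0$, some $4L\times4L$ submatrix $\mathbf W'$ of $\mathbf W_{\boldsymbol\xi}$ satisfies*
$$|\det\mathbf W'|\ge\left(\frac{\|\boldsymbol\xi\|_\infty}{2L^2}\right)^{4L}.$$

From now on, $T$ exceeds a sufficiently large absolute constant and $r\ge100\log_2T$ is an integer. We set
$$L=\left\lfloor\frac{T}{3C_0+3}\right\rfloor,\qquad N=C_0L,\qquad\kappa=T^{-5},\qquad\delta=2^{-r/4}\le T^{-25},$$
and we fix $u_i,v_j$ as in Lemma 2.

### 3.2 Templates and Signals

A *template* is specified by $\mathbf y\in[-\frac12,\frac12]^N$ and a sign $\sigma$. It consists of an opening frame, $N$ blocks and a closing frame. A *signal* is specified by $\mathbf x\in[-\frac12,\frac12]^{N'}$ and $\mathbf z\in[-N,N]^L$, and consists of $N'$ blocks. Each block has three frames, of phases $0,1,2$. Both lengths are at most $T$.

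We first define six coordinates that control the alignment. Let $\mathbf f_0,\mathbf f_1,\mathbf f_2$ be the standard basis of $\mathbb R^3$, and let $\mathbf f'_\rho=2\mathbf f_\rho-(1,1,1)$. Put
$$\beta_k=z_k-\sum_{i=1}^N\mathbf 1[u_i\ge v_{i+k}]\,\bigl(4(u_i-v_{i+k})+2\bigr)\quad(0\le k<L),$$
and $\beta_k=0$ for other $k$.

| Frame | $\hat{\mathbf a}$ in signal block $j$ | $\hat{\mathbf b}$ in template block $i$ |
|---|---|---|
| phase 0 | $(\mathbf f_0,\ 0,\ 0,\ \kappa(\beta_{j-1}-\beta_{j-2}))$ | $(\mathbf f'_0+\kappa(4u_i+2)\mathbf f_1,\ \kappa y_i,\ -1,\ 0)$ |
| phase 1 | $(\mathbf f_1,\ x_j,\ 4\kappa v_j,\ 0)$ | $(\mathbf f'_1+\kappa\mathbf f_2,\ 0,\ 0,\ 0)$ |
| phase 2 | $(\mathbf f_2,\ 0,\ 0,\ 0)$ | $(\mathbf f'_2+\kappa\mathbf f_0,\ 0,\ 0,\ 0)$ |

The opening frame has $\hat{\mathbf b}=(\mathbf 0,0,0,1)$, and the closing frame has $\hat{\mathbf b}=\mathbf 0$.

Let $q=(-1)^j$ in signal block $j$. Let $p=(-1)^i$ in template block $i$, and $p=0$ on the opening and closing frames. In the basis $\mathbf e_0,\dots,\mathbf e_{10}$, the frames are $\mathbf a=(\frac45,\frac35\bar{\mathbf a})$ and $\mathbf b=(\frac45,\frac35\bar{\mathbf b})$, where
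$$\bar{\mathbf a}=\Bigl(\frac{\hat{\mathbf a}}T,\ \frac q2,\ 0,\ *,\ 0\Bigr),\qquad\bar{\mathbf b}=\Bigl(\frac{\hat{\mathbf b}}T,\ \sigma\delta^2p,\ \frac{\sigma p}2,\ 0,\ \sigma*\Bigr).$$
Each $*$ is the positive number that makes the norm equal to 1. Hence
$$\langle\mathbf a,\mathbf b\rangle=\frac{16}{25}+\frac{9}{25T^2}\langle\hat{\mathbf a},\hat{\mathbf b}\rangle+\frac9{50}\sigma\delta^2pq.\tag{2}$$
We write $\mathbf A(\mathbf x,\mathbf z)$ and $\mathbf B^\sigma_{\mathbf y}$ for the signal and the template after rounding to $r$ bits. Both are acute.

The problem $\mathcal P_{\mathbf y}$ gives probability $1/4$ to each of the labeled templates $(\mathbf B^+_{\mathbf y},+1)$ and $(\mathbf B^-_{\mathbf y},-1)$. With the remaining probability $1/2$, it draws independently

- $\mathbf x$ uniformly from $[-\frac12,\frac12]^{N'}$;
- $\boldsymbol\eta$ uniformly from $[-\frac\delta4,\frac\delta4]^L$;
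- a lag $h$ from the binomial distribution $\mathrm{Bin}(L-1,\frac12)$.

It then outputs the signal $\mathbf A(\mathbf x,\mathbf z)$ with label $l=(-1)^h$, where
$$z_k=\delta(2kh-k^2)+\eta_k-S_k(\mathbf x,\mathbf y).\tag{3}$$
Note that $\|\mathbf z\|_\infty\le N$ and that the two labels are equally likely. Finally, $\mathbf y$ is drawn uniformly from $[-\frac12,\frac12]^N$.

## 4 Theoretical Guarantees

Two lemmas lead to the main theorem. The first says that DTW finds the lag $h$.

**Lemma 3 (Alignment).** *A signal drawn from $\mathcal P_{\mathbf y}$ with label $l$ has a unique optimal path $\pi$ to $\mathbf B^\sigma_{\mathbf y}$. This path is the same for both signs $\sigma$, and*
$$\frac1{|\pi|}\sum_\pi pq=\varrho\,l,\qquad\text{where }\varrho=\frac{4N+1}{6N+3L-2}\ge\frac35 .$$

The second says that a fixed feature map is almost uncorrelated with the parity of $h$.

**Lemma 4 (Correlation).** *For every feature map $\psi$, the vectors $\boldsymbol\mu_{\mathbf y}=\mathbb E_{\mathcal P_{\mathbf y}}[\,l\,\psi(\mathbf A)\mid\mathbf A\text{ is a signal}\,]$ satisfy $\mathbb E_{\mathbf y}\|\boldsymbol\mu_{\mathbf y}\|^2\le\delta^L$.*

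Let $\mathbf M^*=\mathbf e_7\mathbf e_8^\top+\mathbf e_8\mathbf e_7^\top$. Its operator norm is 1.

**Theorem 5 (Separation).** *There are constants $c>0$ and $T_0$ such that the following hold for all $T\ge T_0$ and $r\ge100\log_2T$.*

*(a) $K_{\mathbf M^*}$ is $(0,\frac1{40},1)$-good for every $\mathcal P_{\mathbf y}$.*

*(b) $K_{\mathbf I}$ is $(0,\frac1{10}2^{-r/2},\frac12)$-good for every $\mathcal P_{\mathbf y}$. Conversely, for any acute landmarks $\mathbf C_j$, every predictor $\sum_j\alpha_jK_{\mathbf I}(\cdot,\mathbf C_j)+\theta$ has hinge loss at least $\frac12(1-2^{-r/4}\|\boldsymbol\alpha\|_1)$.*

*(c) For every feature map $\psi$, with probability at least $1-2^{-cTr}$ over $\mathbf y$, every predictor $\langle\mathbf w,\psi(\cdot)\rangle+\theta$ has hinge loss at least $\frac12(1-2^{-cTr}\|\mathbf w\|)$ on $\mathcal P_{\mathbf y}$.*

A loss of $1/2$ is what one obtains by memorizing the two templates and predicting zero on all signals.

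*Proof.* Recall that rounding changes each cell score by at most $8\delta^4$.

(a) Before rounding, $\mathbf M^*$ gives score $\frac9{100}\sigma pq$ to a signal frame and a template frame, in either order. It gives score zero to two signal frames, and score at most $\delta^2$ in absolute value to two template frames. By Lemma 3, $ll'K_{\mathbf M^*}\ge0.054-8\delta^4$ for two series of different types. For two series of the same type, $ll'K_{\mathbf M^*}\ge-\delta^2-8\delta^4$. Each type has probability $1/2$, so with $R\equiv1$ we get
$$l\,g(\mathbf A)\ge0.027-\delta^2-8\delta^4\ge1/40 .$$

(b) Let $R$ select the templates, so that $g=\frac12\bigl(K_{\mathbf I}(\cdot,\mathbf B^+_{\mathbf y})-K_{\mathbf I}(\cdot,\mathbf B^-_{\mathbf y})\bigr)$. For a signal, (2) and Lemma 3 give $lg\ge\frac9{50}\varrho\delta^2-8\delta^4\ge\delta^2/10$.

The first nine coordinates of $\bar{\mathbf b}$ have squared norm at most $0.3$. Hence $\sigma\sigma'\langle\bar{\mathbf b},\bar{\mathbf b}'\rangle\ge0.7-0.3$ for any two template frames. For a template, this gives $lg\ge\frac9{25}\cdot0.4-8\delta^4\ge\delta^2/10$.

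For both lower bounds we use
$$\mathbb E[1-lf(\mathbf A)]_+\ge\tfrac12\bigl(1-\mathbb E[lf(\mathbf A)\mid\text{signal}]\bigr).\tag{4}$$
The intercept $\theta$ does not affect the right side, because the labels of signals are balanced.

Fix $\mathbf x$ and $\boldsymbol\eta$, and vary $h$. Each $z_k$ changes by at most $2\delta L^2$. In each $\bar{\mathbf a}$, the sixth coordinate therefore changes by at most $4\kappa\delta L^2/T\le\delta/4$. The coordinate $*$ changes by no more, and the others are fixed. After rounding, corresponding frames are within distance $\delta$. Since $K_{\mathbf I}$ is 1-Lipschitz and $\mathbb E(-1)^h=0$, we obtain $|\mathbb E[lK_{\mathbf I}(\mathbf A,\mathbf C_j)\mid\text{signal}]|\le\delta$. Now apply (4).

(c) By Lemma 4 and Markov's inequality, $\|\boldsymbol\mu_{\mathbf y}\|\le\delta^{L/3}$ except with probability at most $\delta^{L/3}$. Moreover $\delta^{L/3}=2^{-rL/12}\le2^{-cTr}$ for a suitable $c$. The conditional expectation in (4) equals $\langle\mathbf w,\boldsymbol\mu_{\mathbf y}\rangle$, and the claim follows. ∎

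SLTS does not need to know $\mathbf M^*$ to benefit from part (a).

**Corollary 6 (SLTS learns the problems).** *Draw the examples and landmarks independently from $\mathcal P_{\mathbf y}$, and solve (1) with $\gamma=1/40$ and $\lambda=40/\sqrt m$. The expected hinge loss of the resulting $f_{\mathbf M}$, and hence its expected classification error, is at most $40/\sqrt n+160/\sqrt m$.*

*Proof.* Write $\mathcal E(\mathbf M)$ for the hinge loss of $f_{\mathbf M}$. By part (a), $[1-lf_{\mathbf M^*}]_+\le|f_{\mathbf M^*}-40g|$. The variance of an average of $n$ independent terms in $[-1,1]$ is at most $1/n$, so $\mathbb E\,\mathcal E(\mathbf M^*)\le40/\sqrt n$.

Now fix the landmarks. An average of matrices $\mathbf a\mathbf b^\top$ has Frobenius norm at most 1, so the loss is convex and 40-Lipschitz in $\mathbf M$. For a convex $G$-Lipschitz loss, the regularized minimizer satisfies
$$\mathbb E\,\mathcal E(\mathbf M)\le\mathcal E(\mathbf M^*)+\lambda\|\mathbf M^*\|_{\mathcal F}^2+\frac{2G^2}{\lambda m}$$
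[16, Corollary 13.8]. Substitute $G=40$ and $\|\mathbf M^*\|_{\mathcal F}^2=2$. ∎

We next show that part (c) is optimal. Define the *kernel margin* of a family of problems as the supremum of the $\gamma'$ for which a single feature map admits, on every problem of the family, a linear predictor with $\|\mathbf w\|\le1/\gamma'$ and hinge loss at most $1/4$. It is zero if there is no such $\gamma'$.

**Corollary 7 (The cost of using a kernel).** *Consider problems on acute series of dimension 11 and length at most $T$, where $T\ge T_0$.*

1. *For $r\ge100\log_2T$, the problems on $r$-bit series for which $K_{\mathbf M^*}$ is $(0,\frac1{40},1)$-good have kernel margin $2^{-\Theta(Tr)}$. With unrestricted real frames, their kernel margin is zero.*
2. *For $\gamma\le T^{-60}$, the problems with real frames for which $K_{\mathbf I}$ is $(0,\gamma,\frac12)$-good have kernel margin $\gamma^{\Theta(T)}$.*

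*Proof.* The upper bounds on the margin follow from Theorem 5. For real frames in the first claim, let $r\to\infty$. For the second claim, take $r=\lfloor2\log_2(1/(10\gamma))\rfloor$.

For the lower bounds, map the at most $2^{11(r+2)T}$ series with $r$ bits to orthonormal vectors. When $\epsilon=0$, the label is almost surely the sign of $g$. The vector of these signs has zero hinge loss and norm at most $2^{11(r+2)T/2}$, which proves the first claim.

In the second claim, $g$ is 1-Lipschitz and $lg\ge\gamma$ almost surely. Outside a null set, series of equal length and opposite labels are thus at distance at least $2\gamma$. They remain distinct after rounding to $\lceil\log_2(8/\gamma)\rceil$ bits. Apply the same lookup table to the rounded series. ∎

The constant gap between the classes is not peculiar to $\mathbf M^*$.

**Lemma 8 (Other matrices).** *If $\|\mathbf M\|_{\rm op}\le1$, there is a number $\theta$, independent of $\mathbf y$, such that every signal $(\mathbf A,l)$ of $\mathcal P_{\mathbf y}$ satisfies*
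$$K_{\mathbf M}(\mathbf A,\mathbf B^+_{\mathbf y})=\theta+\tfrac9{100}\,\varrho\,l\;\mathbf e_7^\top\mathbf M\mathbf e_8+O(1/T).$$

Unless $\mathbf M$ is a multiple of the identity, some unit vector is not an eigenvector of $\mathbf M$. The basis can then be chosen with $\mathbf e_7^\top\mathbf M\mathbf e_8\ne0$. Thus, for every fixed non-scalar matrix and large $T$, a threshold on the similarity to one landmark separates the signals with a constant gap, while Theorem 5(c) still holds.

By a union bound, the estimate in part (c) holds simultaneously for any fixed library of $2^{cTr/2}$ kernels, with probability at least $1-2^{-cTr/2}$. Selecting a kernel from such a library after seeing the data therefore does not help. A kernel built from the sample itself can succeed, since the landmark representation is one.

## 5 Conclusion and Perspectives

In the worst case, no fixed kernel handles the problems that SLTS solves at constant margin better than a lookup table, up to a constant in the exponent. Warping already produces this gap at inverse polynomial margin, even where the similarity is Lipschitz. Learning the matrix then raises the margin to a constant, by reading off which alignment was chosen.

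The results are asymptotic, the constants are large, and we make no claim about benchmark data. The problems place half their mass on two templates, and the signals carry their labels at a polynomially small or finer scale. We do not treat a constant number of bits per value or a constant noise level. As in [2], the lower bound concerns hinge loss at a given norm, and does not exclude correct signs at a vanishing margin. It would be interesting to find the smallest dimension in which Theorem 5 holds, and the dependence of the exponent on $d$.

## A Proofs of Lemmas

We use McDiarmid's inequality in the following form. If changing one of $J$ independent variables changes $Z$ by at most $a$, then $\Pr(Z\le\mathbb EZ-t)\le\exp(-2t^2/(Ja^2))$.

**Proof of Lemma 2.** Let $Q$ be the power of two in $[24L,48L)$. Draw all $u_i,v_j$ independently and uniformly from $\{0,\dots,Q-1\}$.

*Profiles.* Choose $s\in\{1,\dots,L\}$ and an ordering of the lags. Call the first $s$ lags *heavy*, and give them weight $\omega_k=1$. For $a\ge0$, give weight $4^{-a}$ to the lags whose rank lies in $(2^as,2^{a+1}s]$. Then $\sum_k\omega_k\le3s$.

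A *profile* consists of the heavy set and the weights. It is determined by $s$ and the nested sets of the first $s,2s,4s,\dots$ lags. Choosing these sets from the largest down shows that there are at most $L\,2^{L+L+L/2+\cdots}\le16^L$ profiles.

Fix a profile, and let $D$ be the power of two in $[12s,24s)$. Since $2D$ divides $Q$, we can cut $\{0,\dots,Q-1\}$ into $D$ equal intervals, called bins, each with a lower and an upper half.

*The choice of $\mathbf v$.* For a row $i$ and a heavy lag $k$, put
$$\Lambda_{ik}=\sum_{k'\ne k}\omega_{k'}\mathbf 1[v_{i+k'}\text{ and }v_{i+k}\text{ share a bin}],$$
$$Z_{ik}=\mathbf 1[v_{i+k}\text{ is in a lower half}]\cdot[1-2\Lambda_{ik}]_+ .$$
Then $\mathbb EZ_{ik}\ge\frac12(1-6s/D)\ge\frac14$, so $Z=\sum_{i,k}Z_{ik}$ has mean at least $Ns/4$.

Change one value $v_j$. At most $s$ terms have $i+k=j$, and each changes by at most 1. Any other affected term lies in a row $i$ for which $k'=j-i$ is a lag, and has $v_{i+k}$ in the old or new bin of $v_j$. If a bin contains $v_{i+k}$ for two heavy lags $k\ne k'$, their terms vanish both before and after the change. So at most two such terms change in row $i$, each by at most $2\omega_{k'}$.

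Altogether, $Z$ changes by at most $s+4\cdot3s=13s$. Since $N'\le2N$, McDiarmid's inequality gives $Z\ge Ns/8$ except with probability $e^{-\Omega(N)}$.

*The choice of $\mathbf u$.* Fix such a $\mathbf v$, and call $(i,k)$ *good* if $Z_{ik}>0$. There are at least $Ns/8$ good pairs. Say that row $i$ *hits* column $j$ if $(i,j-i)$ is good and $u_i$ lies in the upper half of the bin of $v_j$. Two good pairs in one row have different bins, so each row hits at most one column.

A column $j$ with $n_j\le s$ good pairs is hit with probability
$$1-\Bigl(1-\frac1{2D}\Bigr)^{n_j}\ge\frac{n_j}{4D}.$$
The expected number of hit columns is therefore at least $N/768$. Changing one $u_i$ changes this number by at most 1, so it is at least $N/1536$ except with probability $e^{-\Omega(N)}$.

The implied constants are absolute. For large $C_0$, a union bound gives a choice of $\mathbf u,\mathbf v$ for which every profile has at least $4L$ hit columns.

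*The minor.* Given $\boldsymbol\xi\ne0$, order the lags by decreasing $|\xi_k|$, and write $\xi^*_1\ge\xi^*_2\ge\cdots$ for these absolute values. Choose $s$ maximizing $s^2\xi^*_s$, and put $\theta=\xi^*_s$. Then $\theta\ge\|\boldsymbol\xi\|_\infty/L^2$. In the resulting profile, heavy lags have $|\xi_k|\ge\theta$. By maximality, all other lags have $|\xi_k|\le\theta\omega_k$.

Take $4L$ hit columns and one hitting row for each. These rows are distinct. List the pairs by bin, and let $\mathbf W'$ be the submatrix with these pairs on its diagonal. An entry vanishes whenever the bin of $u_i$ is below that of $v_j$, so $\mathbf W'$ is block triangular.

Consider the row of a good pair $(i,k)$ within its diagonal block. Its diagonal entry has absolute value at least $\theta$. Its other nonzero entries come from lags counted in $\Lambda_{ik}<1/2$. None of these lags is heavy, so the absolute values of these entries sum to less than $\theta/2$. By Gershgorin's theorem, every eigenvalue of every diagonal block has modulus at least $\theta/2$. Hence $|\det\mathbf W'|\ge(\theta/2)^{4L}$. ∎

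**Proof of Lemma 3.** Index the template frames by rows $0,\dots,3N+1$ and the signal frames by columns $1,\dots,3N'$. Call rows $1,\dots,3N$ the *body*. Only staircases need be considered, and each has $6N+3L-2<2T$ cells.

Write $\langle\hat{\mathbf a},\hat{\mathbf b}\rangle=c_0+\kappa c_1$. In the body, $c_0=1$ if the two phases agree and $c_0=-1$ otherwise. Outside the body, $c_0=0$. The term $c_1$ vanishes except in the following cells:

- row 0 against phase 0 of signal block $j$, where it is $\beta_{j-1}-\beta_{j-2}$;
- phase 0 of template block $i$ against phase 1 of signal block $j$, where it is $g_{ij}=4(u_i-v_j)+2+y_ix_j$;
- template phase 1 against signal phase 2, and template phase 2 against signal phase 0, where it is 1.

We have $|c_1|\le T^3$, so $|\kappa\sum c_1|\le2/T$ on every path.

Two consecutive cells of a staircase cannot both have $c_0=1$. Thus $\sum c_0\le1$, with equality exactly when the values in the body are $1,-1,1,\dots,-1,1$. A cell with $c_0=1$ has offset (column minus row) divisible by 3, while two steps change the offset by $0$ or $\pm2$. In the case of equality, all these cells therefore have the same offset $3k$, with $0\le k<L$. Such a path visits every body cell of this diagonal, passing through one of two corners between consecutive cells. We say that it has lag $k$. Every other staircase loses at least $1-4/T$ in $\sum\langle\hat{\mathbf a},\hat{\mathbf b}\rangle$.

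On a path of lag $k$, the values of $c_1$ in row 0 telescope to $\beta_k$. The corners can be chosen independently. Between phases 0 and 1 of block $i$, the two choices are worth $g_{i,i+k}$ and 0. At each of the other $2N-1$ corners, they are worth 1 and 0.

Now $|g_{ij}|\ge1$, and $g_{ij}>0$ exactly when $u_i\ge v_j$. So the best path of lag $k$ is unique, and every other path of that lag loses at least 1 in $\sum c_1$. By (3), the best value of $\sum c_1$ is
$$2N-1+z_k+S_k(\mathbf x,\mathbf y)=2N-1+\delta\bigl(h^2-(k-h)^2\bigr)+\eta_k .$$
Lag $h$ beats every other lag by at least $\delta/2$.

Let $\pi$ be the best path of lag $h$. In the sum of the first two terms of (2), it beats every other staircase by at least $\frac9{25T^2}\cdot\frac{\kappa\delta}2\ge\delta/(6T^7)$. The last term of (2) and the rounding together change each cell by at most $\delta^2$. Since $4T\delta^2<\delta/(6T^7)$, the path $\pi$ is the unique optimum for both signs $\sigma$.

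On $\pi$, we have $pq=(-1)^h$ on the $3N$ diagonal cells and on the $2N$ corners within blocks. The sign is opposite on the $N-1$ corners between blocks, and $pq=0$ outside the body. The sum is $(4N+1)(-1)^h$. Finally, $N\ge5L$ gives $\varrho\ge3/5$. ∎

For Lemma 4 we need a standard consequence of Plancherel's theorem, a continuous form of Lindsey's lemma. Write $e(t)=\exp(2\pi\mathrm it)$.

**Lemma A.** *Let $\mathbf x$ and $\mathbf y$ range over unit cubes. For a real matrix $\mathbf W$ and a vector-valued $f\in L^2$, let $U_{\mathbf W}f(\mathbf y)=\int f(\mathbf x)e(-\mathbf y^\top\mathbf W\mathbf x)\,d\mathbf x$. For every invertible square submatrix $\mathbf W'$ of $\mathbf W$,*
$$\|U_{\mathbf W}\|_{L^2\to L^2}^2\le\min(1,|\det\mathbf W'|^{-1}).$$

*Proof.* The bound 1 follows from Jensen's inequality. For the other bound, split $\mathbf x=(\mathbf x',\mathbf x'')$ and $\mathbf y=(\mathbf y',\mathbf y'')$, where the singly primed coordinates are those of $\mathbf W'$. Let $F(\mathbf y,\mathbf x'')$ be the integral over $\mathbf x'$ alone.

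Fix $\mathbf x''$ and $\mathbf y''$. Up to a factor of modulus 1, $F$ is the Fourier transform at $\mathbf W'^\top\mathbf y'$ of a function with the same pointwise norm as $f(\cdot,\mathbf x'')$. Plancherel's theorem and a change of variables give
$$\int\|F\|^2d\mathbf y'\le|\det\mathbf W'|^{-1}\int\|f\|^2d\mathbf x'.$$
Integrate over $\mathbf x''$ and $\mathbf y''$, and use $\|U_{\mathbf W}f(\mathbf y)\|^2\le\int\|F\|^2d\mathbf x''$. ∎

**Proof of Lemma 4.** There are finitely many rounded signals, so we may assume that $\psi$ is finite-dimensional. Let $\Psi(\mathbf x,\mathbf z)=\psi(\mathbf A(\mathbf x,\mathbf z))$ for $\|\mathbf z\|_\infty\le N$, and let $\Psi$ be zero otherwise. This function does not depend on $\mathbf y$, and $\|\Psi\|_{L^2}^2\le(2N)^L$.

Let $\nu_h$ be the density of the vector $(\delta(2kh-k^2)+\eta_k)_k$ given $h$, and put $\nu=\mathbb E_h[(-1)^h\nu_h]\in L^2(\mathbb R^L)$. Hats now denote Fourier transforms in $\mathbf z$. By (3) and Parseval's identity,
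$$\boldsymbol\mu_{\mathbf y}=\iint\Psi(\mathbf x,\mathbf z)\,\nu(\mathbf z+\mathbf S(\mathbf x,\mathbf y))\,d\mathbf z\,d\mathbf x=\int\overline{\hat\nu(\boldsymbol\xi)}\;U_{\mathbf W_{\boldsymbol\xi}}[\hat\Psi(\cdot,\boldsymbol\xi)](\mathbf y)\,d\boldsymbol\xi .$$
The integrals may be exchanged because $\nu$ and $\Psi$ are square integrable. Minkowski's inequality, the Cauchy–Schwarz inequality and Plancherel's theorem then give
$$\mathbb E_{\mathbf y}\|\boldsymbol\mu_{\mathbf y}\|^2\le(2N)^L\int|\hat\nu(\boldsymbol\xi)|^2\,\|U_{\mathbf W_{\boldsymbol\xi}}\|^2\,d\boldsymbol\xi.\tag{5}$$

The first factor of the integrand is small at low frequencies. Put $\phi=2\delta\sum_kk\xi_k$, so that $|\phi|\le\delta L^2\|\boldsymbol\xi\|_\infty$. Since $h$ is binomial,
$$|\hat\nu(\boldsymbol\xi)|\le\bigl|\mathbb E[(-1)^he(-h\phi)]\bigr|=|\sin\pi\phi|^{L-1}\le(\pi\delta L^2\|\boldsymbol\xi\|_\infty)^{L-1}.$$
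The second factor is small at high frequencies. By Lemmas 2 and A,
$$\|U_{\mathbf W_{\boldsymbol\xi}}\|^2\le\min\bigl(1,(2L^2/\|\boldsymbol\xi\|_\infty)^{4L}\bigr).$$

Integrate over the shells $\|\boldsymbol\xi\|_\infty=2L^2t$, which enclose volume $(4L^2t)^L$. The right side of (5) is at most
$$(8NL^2)^L\,(2\pi\delta L^4)^{2L-2}\cdot L\int_0^\infty t^{3L-3}\min(1,t^{-4L})\,dt .$$
The factor after the dot equals $\frac L{3L-2}+\frac L{L+2}\le2$. Since $N,L\le T/3$, the whole expression is at most $T^{11L}\delta^{2L-2}$. This is at most $\delta^L$, because $T\le\delta^{-1/25}$ and $L\ge4$. ∎

**Proof of Lemma 8.** Up to errors $O(1/T)$, a signal frame is $\mathbf a_0+\frac3{10}q\,\mathbf e_7$. With the same accuracy, a frame of $\mathbf B^+_{\mathbf y}$ is $\mathbf b_0+\frac3{10}p\,\mathbf e_8$ in the body and $\mathbf b_1$ at the two ends. The vectors $\mathbf a_0,\mathbf b_0,\mathbf b_1$ depend only on the basis.

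The path of Lemma 3 has $6N-1$ cells in the body and $3L-1$ outside it. The terms containing neither $p$ nor $q$ therefore contribute a constant $\theta$.

Within the body, the path has six cells in each template block except the last. It also has six cells in each signal block it meets, except the first. Since the signs alternate, $\sum p$ and $\sum q$ over the body are $O(1)$. So is $\sum q$ over each of the two end rows. The terms linear in $p$ or $q$ thus contribute $O(1/T)$. Lemma 3 evaluates the remaining term. ∎

## References

[1] A. Abboud, T. D. Hansen, V. Vassilevska Williams and R. Williams. Simulating branching programs with edit distance and friends. *STOC*, 2016.

[2] M.-F. Balcan, A. Blum and N. Srebro. Improved guarantees for learning via similarity functions. *COLT*, 2008.

[3] A. Bellet, A. Habrard and M. Sebban. Similarity learning for provably accurate sparse linear classification. *ICML*, 2012. (The version of Problem (1) for feature vectors.)

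[4] S. Ben-David, N. Eiron and H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. *JMLR*, 2002.

[5] V. Braverman, M. Charikar, W. Kuszmaul, D. P. Woodruff and L. F. Yang. The one-way communication complexity of dynamic time warping distance. arXiv:1903.03520.

[6] F. Brüning, S.-W. Cheng, A. Driemel and H. Huang. Solving proximity problems for polygonal shapes via polynomials. arXiv:2308.05998.

[7] M. Cuturi, J.-P. Vert, Ø. Birkenes and T. Matsui. A kernel for time series based on global alignments. *ICASSP*, 2007.

[8] I. Diakonikolas, D. M. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

[9] B. J. Jain. Warped-linear models for time series classification. arXiv:1711.09156.

[10] F. J. Király and H. Oberhauser. Kernels for sequentially ordered data. *JMLR*, 2019.

[11] A. Krivošija, A. Munteanu, A. Nusser and C. Schwiegelshohn. Improved learning via k-DTW: a novel dissimilarity measure for curves. arXiv:2505.23431.

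[12] N. Linial and A. Shraibman. Learning complexity vs communication complexity. *Combinatorics, Probability and Computing*, 2009.

[13] P.-F. Marteau and S. Gibet. On recursive edit distance kernels with application to time series classification. arXiv:1005.5141.

[14] M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

[15] M.-I. Nicolae, É. Gaussier, A. Habrard and M. Sebban. Similarity learning for time series classification. arXiv:1610.04783.

[16] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

[17] A. A. Sherstov. The hardest halfspace. *Computational Complexity*, 2021.

[18] J. Wang. Fine-grained hardness of approximating dynamic time warping. arXiv:2610.09233.

[19] L. Wu, I. E.-H. Yen, J. Yi, F. Xu, Q. Lei and M. Witbrock. Random warping series: a random features method for time-series embedding. arXiv:1809.05259.
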